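\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hs}{\mathbb{H}^\star}
\newcommand{\I}{\mathbb{I}^\star}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pj}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sufficient Dimension Reduction and Latent-Variable Graphical Modeling:
A Short Consistency Proof via Singular Value Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

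\begin{document}
\maketitle

\begin{abstract}
For jointly Gaussian responses $Y\in\R^p$ and covariates $X\in\R^q$, Taeb and Chandrasekaran proposed a convex program that estimates a sufficient dimension reduction $f(X)$ together with a latent-variable graphical model for $Y|f(X)$. Their main theorem states that, with high probability, the program recovers the dimension of $f(X)$, the number of latent variables, and the signed graph. We give a short proof of this theorem with its original constants. Thresholding singular values turns a solution of the linearized optimality conditions into a point with the correct ranks and an exact subgradient at that point. A single fixed-point argument then solves the full optimality conditions. The proof uses no rank-constrained program, no coordinates on the low-rank variety, and no final verification of dual feasibility. It needs the Fisher information conditions only at the population tangent space.
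\end{abstract}

\section{Introduction}

A sufficient dimension reduction (SDR) of covariates $X\in\R^q$ for responses $Y\in\R^p$ is a low-dimensional statistic $f(X)$ given which $Y$ and $X$ are independent \citep{Li1991}. When $(Y,X)$ is Gaussian with precision matrix $\Theta=\left(\begin{smallmatrix}\Theta_Y&\Theta_{YX}\\ \Theta_{YX}'&\Theta_X\end{smallmatrix}\right)$, the smallest linear reduction has dimension $\rank(\Theta_{YX})$, and $\Theta_Y$ is the precision matrix of $Y|f(X)$.

If $p$ is large, one also wants a parsimonious description of $\Theta_Y$. A latent-variable graphical model writes $\Theta_Y=S_Y-L_Y$, where $S_Y$ is sparse and $L_Y\succeq0$ has low rank \citep{CPW2012}. To fit both structures at once, \citet{TC2015} introduced the estimator
\begin{equation}\label{eq:estimator}
\begin{aligned}
(\hat\Theta,\hat S_Y,\hat L_Y)=\argmin_{\Theta\succ0,\ S_Y,L_Y\in\Sp^p}\ &-\ell(\Theta)+\lambda_n\big[\delta\|S_Y\|_{\ell_1}+\trace(L_Y)+\gamma\|\Theta_{YX}\|_\star\big]\\
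\text{s.t.}\quad&\Theta_Y=S_Y-L_Y,\quad L_Y\succeq0.
\end{aligned}
\end{equation}
Here $\lambda_n,\delta,\gamma>0$, and $\ell(\Theta)=\log\det\Theta-\trace(\Sigma_n\Theta)$, where $\Sigma_n$ is the empirical second-moment matrix of $n$ observations of the zero-mean vector $(Y,X)$. Their main result, restated below as Theorem~\ref{thm:main}, is a finite-sample guarantee that \eqref{eq:estimator} finds the sign pattern of $S_Y$ and the ranks of $L_Y$ and $\Theta_{YX}$.

\subsection{Our Contributions}

We give a simpler proof of that theorem. The obstacle in any proof is that matrices of a fixed rank form a curved set, so the tangent spaces at the optimum are not known in advance. The original argument locates them by solving a nonconvex program. It then passes to a second program constrained to these spaces, shows that the two solutions agree, and finally checks dual feasibility. We replace these stages by two steps.

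\medskip\noindent{\bf Thresholding} Any matrix $M$ splits as $\tilde N+\tilde Z$, where $\tilde Z$ is obtained by capping the singular values of $M$ at $1$. The part $\tilde Z$ is always a subgradient of the nuclear norm at $\tilde N$. We apply this to $M=N+A+Z$, where $N$ is a rescaled population matrix, $A$ is a tangent step, and $Z$ is a strictly feasible subgradient at $N$. Then $\tilde N$ has the rank of $N$, and the primal correction $\tilde N-(N+A)$ is the negative of the dual correction $\tilde Z-Z$. One bound on this matrix accounts for all effects of curvature (Lemma~\ref{lem:threshold}).

\medskip\noindent{\bf A Fixed Point for the Residual} We solve the linearized optimality conditions with an unknown residual on the right-hand side, and threshold the result. Every small residual yields a structurally correct point and a subgradient at that point. Brouwer's theorem selects a residual for which this pair is optimal.

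\medskip Apart from elementary convex and matrix analysis, we use Brouwer's theorem, the Davis--Kahan theorem, and a tail bound for the singular values of a Gaussian matrix.

\subsection{Related Work}

The proof of \citet{TC2015} adapts that of \citet{CPW2012}, which builds on the primal-dual witness method of \citet{Wai2009} and on the use of Brouwer's theorem by \citet{RWRY2011}. Later analyses that follow \citet{CPW2012} include \citet{TC2018} and \citet{NG2019}. From this line of work we keep the use of a fixed-point theorem, the removal of the constraint $L_Y\succeq0$, the concentration step, and the derivation of uniqueness from strict dual feasibility.

Rank recovery under conditions at the population tangent space alone is known in other settings. \citet{Bach2008}, \citet{VPF2018} and \citet{ZZW2023} prove asymptotic results of this kind, and \citet{LST2015} give a finite-sample result for low-rank regression. Our linear system with zero residual is the linearized pre-certificate of \citet{VPF2018}, whose proof also passes through a manifold-constrained program.

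The closest work is that of \citet{PS2026}, who treat a symmetric sparse plus low-rank model without covariates. They too impose conditions only at the population tangent space. They describe the low-rank component by an explicit chart of the fixed-rank variety and solve the stationarity equations by Brouwer's theorem. A chart of the variety describes only the primal variable, so a subgradient at the moving point remains to be produced and checked. Thresholding gives both from one formula, which is the same for symmetric and rectangular blocks.

Describing a point and a subgradient through their sum is an idea of \citet{Minty1962}, and it underlies the normal maps of \citet{Rob1992}. For the nuclear norm the splitting is singular value thresholding \citep{CCS2010}. What we add is its use as the witness in a finite-sample consistency proof.

\subsection{Notation}

We write $\Sp^k$ for the symmetric $k\times k$ matrices and $M'$ for the transpose of $M$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\star$ and $\|\cdot\|_F$, and the norms $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_\infty}$ are entrywise. The orthogonal projection onto a subspace $H$ is $\Pj_H$. For $x=(x_1,x_2,x_3,x_4)$ in $\V=\Sp^p\times\Sp^p\times\R^{p\times q}\times\Sp^q$ and $M\in\Sp^{p+q}$, let
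\[
\A x=\begin{pmatrix}x_1-x_2&x_3\\ x_3'&x_4\end{pmatrix},\qquad
\A^\dagger M=(M_Y,M_Y,M_{YX},M_X),
\]
\[
\Phi_{\delta,\gamma}(x)=\max\Big\{\frac{\|x_1\|_{\ell_\infty}}{\delta},\ \|x_2\|_2,\ \frac{\|x_3\|_2}{\gamma},\ \|x_4\|_2\Big\}.
\]

\section{Model Selection Consistency}

This section recalls the setting, the assumptions and the theorem of \citet{TC2015}.

\subsection{Technical Setup}

The population precision matrix is $\Theta^\star=\A\theta^\star\succ0$, where $\theta^\star=(S_Y^\star,L_Y^\star,\Theta_{YX}^\star,\Theta_X^\star)$ and $L_Y^\star\succeq0$. Its inverse is $\Sigma^\star$, and the Fisher information is the map $\I M=\Sigma^\star M\Sigma^\star$. We call $\theta\in\V$ \emph{structurally correct} if
\[
\sign(\theta_1)=\sign(S_Y^\star),\qquad \theta_2\succeq0,\qquad \rank(\theta_2)=\rank(L_Y^\star),\qquad \rank(\theta_3)=\rank(\Theta_{YX}^\star).
\]

For $S\in\Sp^p$, let $\Omega(S)$ be the space of symmetric matrices that vanish wherever $S$ does. For a matrix with reduced singular value decomposition $N=U\Lambda V'$, let $T(N)$ be the space of matrices $UC+\bar CV'$ with $C,\bar C$ arbitrary. Then $\Pj_{T(N)^\perp}M=(I-UU')M(I-VV')$. The subdifferentials of the two penalties are as follows (see \citealp{Wat1992}, for the second):
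\begin{equation}\label{eq:subdiff}
\begin{aligned}
\partial\|S\|_{\ell_1}&=\{\sign(S)+W:\ W\in\Omega(S)^\perp,\ \|W\|_{\ell_\infty}\le1\},\\
\partial\|N\|_\star&=\{UV'+W:\ W\in T(N)^\perp,\ \|W\|_2\le1\}.
\end{aligned}
\end{equation}
For the first two components of $\V$, all these sets are taken within $\Sp^p$. The population tangent space is $\Hs=\Omega(S_Y^\star)\times T(L_Y^\star)\times T(\Theta_{YX}^\star)\times\Sp^q$.

\subsection{Fisher Information Conditions}

Let $\rho(T_1,T_2)=\max_{\|N\|_2\le1}\|(\Pj_{T_1}-\Pj_{T_2})N\|_2$. Let $\mathcal U(\omega_Y,\omega_{YX})$ be the family of spaces $\Omega(S_Y^\star)\times T_Y\times T_{YX}\times\Sp^q$ whose low-rank tangent spaces satisfy $\rho(T_Y,T(L_Y^\star))\le\omega_Y$ and $\rho(T_{YX},T(\Theta_{YX}^\star))\le\omega_{YX}$. This family contains $\Hs$. The assumptions are that, for every $\mathbb H\in\mathcal U(\omega_Y,\omega_{YX})$ and every $u\in\mathbb H$,
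\begin{align*}
\text{Assumption 1:}&\qquad \Phi_{\delta,\gamma}(\Pj_{\mathbb H}\A^\dagger\I\A u)\ge\alpha\,\Phi_{\delta,\gamma}(u),\\
\text{Assumption 2:}&\qquad \Phi_{\delta,\gamma}(\Pj_{\mathbb H^\perp}\A^\dagger\I\A u)\le(1-\nu)\,\Phi_{\delta,\gamma}(\Pj_{\mathbb H}\A^\dagger\I\A u).
\end{align*}
These are the conditions $\chi\ge\alpha$ and $\varphi\le1-\nu$ of \citet{TC2015}, written without an operator inverse.

\subsection{High-Dimensional Consistency Result}

Let $d$ be the largest number of nonzero entries in a row of $S_Y^\star$; note that $d\ge1$ because $S_Y^\star\succ0$. Let $\tau_Y$ be the smallest magnitude of a nonzero entry of $S_Y^\star$. Let $\sigma_Y$ and $\sigma_{YX}$ be the smallest nonzero singular values of $L_Y^\star$ and $\Theta_{YX}^\star$, taken to be $+\infty$ for a zero matrix.

\begin{theorem}[\citealp{TC2015}]\label{thm:main}
Let the $n$ observations be independent with distribution $\mathcal N(0,\Sigma^\star)$, and let Assumptions 1 and 2 hold with $\alpha>0$, $\nu\in(0,1/3)$ and $\omega_Y,\omega_{YX}\in(0,1)$. Put $m=\max\{\frac1\delta,1,\frac1\gamma\}$, $\bar m=\max\{\delta,1,\gamma\}$, $\beta=\frac{3-\nu}{\nu}$, $\psi=\|\Sigma^\star\|_2$, and
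\begin{gather*}
C_1=\tfrac{24}{\alpha}+\tfrac1{\psi^2},\qquad C_2=\tfrac4\alpha\big(\tfrac1{3\beta}+1\big),\qquad
C_{\rm samp}=\max\big\{\tfrac1{48\psi\beta},\,48\beta\psi^3C_1^2,\,8\psi C_2,\,\tfrac{128\psi^3C_2}{\alpha}\big\},\\
C_{\sigma_Y}=C_1^2\psi^2\max\big\{12\beta+1,\tfrac2{C_2\psi^2}+1\big\},\qquad
C_{\sigma_{YX}}=C_1^2\psi^2\max\big\{18\beta,\tfrac2{C_2\psi^2}+6\beta\big\}.
\end{gather*}
With $\lambda_{\rm upper}=1/(m\bar m^2dC_{\rm samp})$, assume that
\begin{enumerate}
\item $n\ge4608\psi^2\beta^2m^2(p+q)/\lambda_{\rm upper}^2$;
\item $\sqrt{4608\psi^2\beta^2m^2(p+q)/n}\le\lambda_n\le\lambda_{\rm upper}$;
\item $\tau_Y\ge2C_1\delta\lambda_n$;
\item $\sigma_Y\ge mC_{\sigma_Y}\lambda_n/\omega_Y$;
\item $\sigma_{YX}\ge m^2\gamma^2C_{\sigma_{YX}}\lambda_n/\omega_{YX}$.
\end{enumerate}
Then, with probability greater than $1-2\exp\{-n\lambda_n^2/(4608\beta^2m^2\psi^2)\}$, the program \eqref{eq:estimator} has a unique solution, and
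\begin{enumerate}
\item $\sign(\hat S_Y)=\sign(S_Y^\star)$, $\rank(\hat L_Y)=\rank(L_Y^\star)$, and $\rank(\hat\Theta_{YX})=\rank(\Theta_{YX}^\star)$;
\item $\Phi_{\delta,\gamma}(\hat S_Y-S_Y^\star,\hat L_Y-L_Y^\star,\hat\Theta_{YX}-\Theta_{YX}^\star,\hat\Theta_X-\Theta_X^\star)\le C_1\lambda_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. It uses Assumptions 1 and 2 only for $\mathbb H=\Hs$. Of the numerical conditions it uses only condition 3, the lower bound in condition 2, and the inequalities
\begin{equation}\label{eq:weak}
\lambda_n\le\frac1{48\beta m\bar m^2d\,\psi C_1},\qquad
\sigma_Y\ge(12\beta+1)mC_1^2\psi^2\lambda_n,\qquad
\sigma_{YX}\ge18\beta m^2\gamma^2C_1^2\psi^2\lambda_n.
\end{equation}
These follow from conditions 2, 4 and 5, since $C_1\psi^2\ge1$ and $\omega_Y,\omega_{YX}<1$. The parameters $\omega_Y,\omega_{YX}$ can therefore be removed from the theorem. The proof also gives the error bound $C_1\lambda_n/10$.

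\section{Further Directions}

The splitting used here exists for every norm penalty, with projection onto the dual unit ball in place of capping singular values. It would be useful to know which other penalties admit a dimension-free version of Lemma~\ref{lem:threshold}. A second question concerns the sample size. The distribution of the data enters our proof only through a bound on $\|\Sigma_n-\Sigma^\star\|_2$, and bounding the four components of the noise separately may improve the dependence on $m$.

\begin{thebibliography}{99}

\bibitem[Bach(2008)]{Bach2008}
\textsc{Bach, F.} (2008). Consistency of trace norm minimization. \textit{Journal of Machine Learning Research} {\bf 9}, 1019--1048.

\bibitem[Cai et al.(2010)]{CCS2010}
\textsc{Cai, J.-F., Cand\`es, E. J. \& Shen, Z.} (2010). A singular value thresholding algorithm for matrix completion. \textit{SIAM Journal on Optimization} {\bf 20}, 1956--1982.

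\bibitem[Chandrasekaran et al.(2012)]{CPW2012}
\textsc{Chandrasekaran, V., Parrilo, P. A. \& Willsky, A. S.} (2012). Latent variable graphical model selection via convex optimization. \textit{Annals of Statistics} {\bf 40}, 1935--1967.

\bibitem[Davidson \& Szarek(2001)]{DS2001}
\textsc{Davidson, K. R. \& Szarek, S. J.} (2001). Local operator theory, random matrices and Banach spaces. \textit{Handbook of the Geometry of Banach Spaces} {\bf I}, 317--366.

\bibitem[Davis \& Kahan(1970)]{DK1970}
\textsc{Davis, C. \& Kahan, W. M.} (1970). The rotation of eigenvectors by a perturbation. III. \textit{SIAM Journal on Numerical Analysis} {\bf 7}, 1--46.

\bibitem[Lee et al.(2015)]{LST2015}
\textsc{Lee, J. D., Sun, Y. \& Taylor, J. E.} (2015). On model selection consistency of regularized M-estimators. \textit{Electronic Journal of Statistics} {\bf 9}, 608--642.

\bibitem[Li(1991)]{Li1991}
\textsc{Li, K.-C.} (1991). Sliced inverse regression for dimension reduction. \textit{Journal of the American Statistical Association} {\bf 86}, 316--327.

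\bibitem[Minty(1962)]{Minty1962}
\textsc{Minty, G. J.} (1962). Monotone (nonlinear) operators in Hilbert space. \textit{Duke Mathematical Journal} {\bf 29}, 341--346.

\bibitem[Nussbaum \& Giesen(2019)]{NG2019}
\textsc{Nussbaum, F. \& Giesen, J.} (2019). Ising models with latent conditional Gaussian variables. arXiv:1901.09712.

\bibitem[Peng \& Shen(2026)]{PS2026}
\textsc{Peng, C. \& Shen, X.} (2026). Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010.

\bibitem[Ravikumar et al.(2011)]{RWRY2011}
\textsc{Ravikumar, P., Wainwright, M. J., Raskutti, G. \& Yu, B.} (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \textit{Electronic Journal of Statistics} {\bf 5}, 935--980.

\bibitem[Robinson(1992)]{Rob1992}
\textsc{Robinson, S. M.} (1992). Normal maps induced by linear transformations. \textit{Mathematics of Operations Research} {\bf 17}, 691--714.

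\bibitem[Taeb \& Chandrasekaran(2015)]{TC2015}
\textsc{Taeb, A. \& Chandrasekaran, V.} (2015). Sufficient dimension reduction and modeling responses conditioned on covariates: An integrated approach via convex optimization. arXiv:1508.03852.

\bibitem[Taeb \& Chandrasekaran(2018)]{TC2018}
\textsc{Taeb, A. \& Chandrasekaran, V.} (2018). Interpreting latent variables in factor models via convex optimization. \textit{Mathematical Programming} {\bf 167}, 129--154.

\bibitem[Vaiter et al.(2018)]{VPF2018}
\textsc{Vaiter, S., Peyr\'e, G. \& Fadili, J.} (2018). Model consistency of partly smooth regularizers. \textit{IEEE Transactions on Information Theory} {\bf 64}, 1725--1737.

\bibitem[Wainwright(2009)]{Wai2009}
\textsc{Wainwright, M. J.} (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Transactions on Information Theory} {\bf 55}, 2183--2202.

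\bibitem[Watson(1992)]{Wat1992}
\textsc{Watson, G. A.} (1992). Characterization of the subdifferential of some matrix norms. \textit{Linear Algebra and its Applications} {\bf 170}, 33--45.

\bibitem[Zhao et al.(2023)]{ZZW2023}
\textsc{Zhao, R., Zhang, H. \& Wang, J.} (2023). Identifiability and consistent estimation for Gaussian chain graph models. arXiv:2303.01031.

\end{thebibliography}

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\lambda=\lambda_n$ and consider the convex program
\begin{equation}\label{eq:relaxed}
\min_{\theta\in\V,\ \A\theta\succ0}\ -\ell(\A\theta)+\lambda\big[\delta\|\theta_1\|_{\ell_1}+\|\theta_2\|_\star+\gamma\|\theta_3\|_\star\big].
\end{equation}
Its restriction to $\theta_2\succeq0$ is \eqref{eq:estimator}. It therefore suffices to show that \eqref{eq:relaxed} has a unique minimizer, and that this minimizer is structurally correct and obeys the error bound. Put $g=\gamma/2$ and
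\[
\B M=(M_Y,-M_Y,M_{YX},M_X),\qquad
\D(\theta)=\delta\,\partial\|\theta_1\|_{\ell_1}\times\partial\|\theta_2\|_\star\times g\,\partial\|\theta_3\|_\star\times\{0\}.
\]
A feasible $\theta$ minimizes \eqref{eq:relaxed} if and only if
\begin{equation}\label{eq:kkt}
\lambda^{-1}\B\big((\A\theta)^{-1}-\Sigma_n\big)\in\D(\theta).
\end{equation}
The weight is $\gamma/2$ because $\theta_3$ occurs twice in $\A\theta$.\footnote{The optimality conditions in \citet{TC2015} have $g=\gamma$, which corresponds to penalizing both off-diagonal blocks. Our proof uses only $\gamma/2\le g\le\gamma$, so it covers that convention too. When $g=\gamma$, Lemma~\ref{lem:fisher} is immediate from the assumptions.} We solve \eqref{eq:kkt} in three steps:
\begin{enumerate}
\item For each small residual $e$, we solve a linearization of \eqref{eq:kkt} (Section~\ref{sec:linear}).
\item We threshold the solution to obtain a structurally correct $\tilde\theta$ and some $\tilde z\in\D(\tilde\theta)$ (Section~\ref{sec:threshold}).
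\item We choose $e$ so that $\tilde z$ equals the left side of \eqref{eq:kkt} at $\tilde\theta$ (Section~\ref{sec:fixed}).
\end{enumerate}

Abbreviate $J=\B\I\A$, $\Pj=\Pj_{\Hs}$, $\Pj^\perp=I-\Pj$, $\Phi=\Phi_{\delta,\gamma}$ and $\Psi=\Phi_{\delta,g}$, so that $\Phi\le\Psi\le2\Phi$. For $x\in\V$ and $M\in\Sp^{p+q}$,
\begin{equation}\label{eq:norms}
\Psi(\Pj^\perp x)\le\Psi(x),\qquad \Psi(\Pj x)\le2\Psi(x),\qquad \frac{\|M\|_2}{2\bar m}\le\Psi(\B M)\le2m\|M\|_2,
\end{equation}
where the lower bound comes from $\|M\|_2\le\max\{\|M_Y\|_2,\|M_X\|_2\}+\|M_{YX}\|_2$. Finally, set
\[
b=\frac1{6\beta},\qquad t=\frac{C_1\lambda}{10},\qquad \eta_2=\frac{b}{mC_1\psi^2},\qquad \eta_3=\frac{\eta_2}{m\gamma}.
\]
Since $\beta>8$, $\nu=3/(\beta+1)$, and $m$, $m\gamma$ and $C_1\psi^2$ are all at least $1$, we have $\eta_3\le\eta_2\le b<1/48$ and $\nu\ge16b$. Condition 3 and \eqref{eq:weak} give
\begin{equation}\label{eq:scales}
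\tau_Y>\delta t,\qquad \psi t\le\frac{b}{80m\bar m^2d},\qquad \frac{\sigma_Y}{t}\ge2+\frac{20}{\eta_2},\qquad \frac{\sigma_{YX}}{gt}\ge\frac{30}{\eta_3}\ge2+\frac{20}{\eta_3}.
\end{equation}

\subsubsection{Linearized Optimality Conditions}\label{sec:linear}

The maps $\B$ and $\A^\dagger$ differ only in the sign of one component, so Assumptions 1 and 2 hold with $J$ in place of $\A^\dagger\I\A$. In particular, $\Pj J$ is a bijection of $\Hs$. We first transfer the assumptions from $\Phi$ to $\Psi$.

\begin{lemma}\label{lem:fisher}
For $u\in\Hs$, we have $\Psi(u)\le\frac2\alpha\Psi(\Pj Ju)$ and $\Psi(\Pj^\perp Ju)\le(1-\nu)\Psi(\Pj Ju)$.
\end{lemma}

\begin{proof}
The first claim follows from Assumption 1 and $\Phi\le\Psi\le2\Phi$. The two norms weight only the third component differently, so the second claim follows from Assumption 2 once we show
\begin{equation}\label{eq:third}
\|(\Pj^\perp Ju)_3\|_2\le(1-\nu)\|(\Pj Ju)_3\|_2.
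\end{equation}
Choose $\bar u\in\Hs$ with $\Pj J\bar u=(0,0,(\Pj Ju)_3,0)$. Assumption 2 gives \eqref{eq:third} for $\bar u$, so it suffices to show that $G=\I\A(u-\bar u)$ has $G_{YX}=0$. Write $K=\Theta_{YX}^\star$. By construction $G_{YX}\in T(K)^\perp$, and
\[
(u-\bar u)_3=(\Theta^\star G\Theta^\star)_{YX}=\Theta_Y^\star G_{YX}\Theta_X^\star+(\Theta_Y^\star G_Y+KG_{YX}')K+KG_X\Theta_X^\star.
\]
The left side and the last two terms lie in $T(K)$, and hence so does $\Theta_Y^\star G_{YX}\Theta_X^\star$. Its inner product with $G_{YX}$, which is $\|(\Theta_Y^\star)^{1/2}G_{YX}(\Theta_X^\star)^{1/2}\|_F^2$, must then vanish. Thus $G_{YX}=0$.
\end{proof}

By \eqref{eq:subdiff}, there is $z^\star\in\Hs$ such that $\D(\theta^\star)=\{z:\Pj z=z^\star,\ \Psi(\Pj^\perp z)\le1\}$. Every element of this set, including $z^\star$, has $\Psi$-norm at most $1$. For $e$ in the ball $\mathbb B=\{e\in\V:\Psi(e)\le4b\}$, define $u\in\Hs$ and $z\in\V$ by
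\begin{equation}\label{eq:linear}
Ju=\lambda(e-z),\qquad \Pj z=z^\star.
\end{equation}
That is, $u$ solves $\Pj Ju=\lambda(\Pj e-z^\star)$, and $z=e-Ju/\lambda$. Both are affine in $e$. We have $\Psi(\Pj Ju)\le(1+8b)\lambda\le7\lambda/6$, so Lemma~\ref{lem:fisher} and $C_1\ge24/\alpha$ give
\begin{equation}\label{eq:uz}
\Psi(u)\le\frac{7\lambda}{3\alpha}\le\frac{35}{36}\,t\le(1-b)t,\qquad
\Psi(\Pj^\perp z)\le4b+(1-16b)(1+8b)\le1-4b.
\end{equation}
In particular, $z\in\D(\theta^\star)$.

\subsubsection{From Linearized Conditions to Exact Subgradients}\label{sec:threshold}

Let $\clip(M)$ be the matrix obtained from $M$ by replacing each singular value $s$ with $\min\{s,1\}$. This map is the Euclidean projection onto the spectral unit ball, so it is continuous. It also preserves symmetry.

We use the $\sin\theta$ theorem of \citet{DK1970} in the following form. Suppose two symmetric matrices differ by at most $\epsilon$ in spectral norm, and the $r$th and $(r+1)$st largest eigenvalues of one of them are at least $\sigma>2\epsilon$ apart. Then the projectors onto their leading $r$-dimensional eigenspaces differ by at most $\epsilon/(\sigma-\epsilon)$ in spectral norm.

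\begin{lemma}\label{lem:threshold}
Let $0<\eta<1$, and let $N=U\Lambda V'$ have rank $r$, with all nonzero singular values at least $2+20/\eta$. Let $A\in T(N)$ with $\|A\|_2\le1$, and let $Z=UV'+W$ with $W\in T(N)^\perp$ and $\|W\|_2\le1-\eta$. Put
\[
M=N+A+Z,\qquad \tilde Z=\clip(M),\qquad \tilde N=M-\tilde Z.
\]
\begin{enumerate}
\item We have $\rank(\tilde N)=r$, $\tilde Z\in\partial\|\tilde N\|_\star$, and $\|\tilde Z-Z\|_2\le\eta$.
\item If also $\tilde Z\in\partial\|\bar N\|_\star$, then $\|\Pj_{T(N)^\perp}(\bar N-\tilde N)\|_2\le\eta\|\bar N-\tilde N\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=0$, then $\tilde Z=Z$ and $\tilde N=\bar N=0$. Otherwise write $M=\tilde U\tilde\Lambda\tilde V'+\tilde W$, where the first term collects the $r$ largest singular values. As $\|M-N\|_2\le2$, Weyl's inequality gives $\tilde\Lambda\succ I$ and $\|\tilde W\|_2\le2$. Let $P,Q,\tilde P,\tilde Q$ be the projectors onto the orthogonal complements of the ranges of $U,V,\tilde U,\tilde V$.

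The leading rank-$r$ eigenprojector of $\left(\begin{smallmatrix}0&N\\N'&0\end{smallmatrix}\right)$ is $\frac12\left(\begin{smallmatrix}UU'&UV'\\VU'&VV'\end{smallmatrix}\right)$, and likewise for $M$ with $\tilde U,\tilde V$. By the Davis--Kahan theorem these projectors differ by at most $2/(20/\eta)=\eta/10$. Reading off the blocks,
\[
\|\tilde P-P\|_2,\quad \|\tilde Q-Q\|_2,\quad \|\tilde U\tilde V'-UV'\|_2\ \le\ \eta/5.
\]
Since $W=PMQ$, $\tilde W=\tilde PM=\tilde W\tilde Q$ and $NQ=0$,
\[
\tilde W-W=\tilde W(\tilde Q-Q)+(\tilde P-P)(M-N)Q.
\]
Hence $\|\tilde W-W\|_2\le4\eta/5$, and so $\|\tilde W\|_2<1$. It follows that
\[
\tilde Z=\tilde U\tilde V'+\tilde W,\qquad \tilde N=\tilde U(\tilde\Lambda-I)\tilde V',
\]
which proves part 1. For part 2, \eqref{eq:subdiff} shows that $\tilde Z\tilde Z'$ fixes the columns of $\bar N$. As $\|\tilde W\|_2<1$, these columns lie in the range of $\tilde U$. Thus $P(\bar N-\tilde N)Q=(P-\tilde P)(\bar N-\tilde N)Q$, and the bound follows.
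\end{proof}

By \eqref{eq:scales} and \eqref{eq:uz}, the lemma applies with
\[
(N,A,Z,\eta)=\Big(\frac{L_Y^\star}{t},\frac{u_2}{t},z_2,\eta_2\Big)\qquad\text{and}\qquad
(N,A,Z,\eta)=\Big(\frac{\Theta_{YX}^\star}{gt},\frac{u_3}{gt},\frac{z_3}{g},\eta_3\Big).
\]
Let $w_2=\tilde Z-Z$ in the first case and $w_3=g(\tilde Z-Z)$ in the second. The correction $w=(0,w_2,w_3,0)$ is continuous in $e$ and lies in
\[
\W=\{(0,x_2,x_3,0)\in\V:\ \|x_2\|_2\le\eta_2,\ \|x_3\|_2\le g\eta_3\}.
\]
Because $g\eta_3\le\eta_2$, \eqref{eq:norms} shows that every $x\in\W$ satisfies
\begin{equation}\label{eq:small}
\Psi(x)\le b,\qquad \Psi(Jx)\le2m\psi^2\cdot2\eta_2=4b/C_1.
\end{equation}

Now define
\[
\tilde\theta=\theta^\star+u-tw,\qquad \tilde z=z+w.
\]
By \eqref{eq:uz} and \eqref{eq:small}, $\Psi(\tilde\theta-\theta^\star)\le t$. The matrix $\tilde\theta_1=S_Y^\star+u_1$ has the sign pattern of $S_Y^\star$, and so the same subdifferential, because $u_1\in\Omega(S_Y^\star)$ and $\delta t<\tau_Y$. The matrices $\tilde\theta_2/t$ and $\tilde\theta_3/(gt)$ are the two matrices $\tilde N$ of the lemma, with subgradients $\tilde z_2$ and $\tilde z_3/g$. Since $\|\tilde\theta_2-L_Y^\star\|_2\le t<\sigma_Y$, the matrix $\tilde\theta_2$ has $\rank(L_Y^\star)$ positive eigenvalues, and these are all of its nonzero eigenvalues. Thus, for every $e\in\mathbb B$,
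\begin{equation}\label{eq:candidate}
\tilde\theta\text{ is structurally correct},\qquad \tilde z\in\D(\tilde\theta),\qquad \Psi(\tilde\theta-\theta^\star)\le t.
\end{equation}

\subsubsection{From Exact Subgradients to the Original Problem}\label{sec:fixed}

The only probabilistic step is the following standard bound on $E=\Sigma_n-\Sigma^\star$.

\begin{lemma}\label{lem:noise}
With the probability stated in Theorem~\ref{thm:main}, $\|E\|_2\le b\lambda/(2m)$.
\end{lemma}

\begin{proof}
Let $\epsilon=b\lambda/(m\psi)$. Then $\epsilon\le\lambda/\psi\le10\psi t<1/3$ by \eqref{eq:scales}, and $(p+q)/n\le\epsilon^2/128$ by condition 2. Write $\Sigma_n=(\Sigma^\star)^{1/2}\Gamma'\Gamma(\Sigma^\star)^{1/2}$, where $\Gamma\in\R^{n\times(p+q)}$ has independent $\mathcal N(0,1/n)$ entries. By \citet[Theorem II.13]{DS2001}, for $s>0$ all singular values of $\Gamma$ are within $a=\sqrt{(p+q)/n}+s$ of $1$ with probability at least $1-2\exp(-ns^2/2)$. Take $s=\epsilon/7$. Then $a\le0.24\epsilon$ and $\|E\|_2\le\psi(2a+a^2)\le\psi\epsilon/2$. Moreover $ns^2/2>n\epsilon^2/128=n\lambda^2/(4608\beta^2m^2\psi^2)$.
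\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:noise}.

\medskip\noindent\emph{Existence.} Fix $e\in\mathbb B$ and put $D=\A(\tilde\theta-\theta^\star)$. Bounding by row sums gives $\|u_1\|_2\le d\|u_1\|_{\ell_\infty}$, so \eqref{eq:candidate} and \eqref{eq:scales} yield
\[
\|\Sigma^\star D\|_2\le\psi\|D\|_2\le\psi(\delta d+1+g)t\le3\bar md\,\psi t\le\frac{b}{16m\bar m}<\frac12.
\]
In particular $\A\tilde\theta=\Theta^\star+D\succ0$. By \eqref{eq:linear},
\begin{equation}\label{eq:firstorder}
\B(\Sigma^\star D\Sigma^\star)=J(u-tw)=\lambda(e-z)-tJw.
\end{equation}
Here $\Psi(tJw)\le b\lambda$ by \eqref{eq:small}. The right side therefore has $\Psi$-norm at most $(1+5b)\lambda\le2\lambda$, and \eqref{eq:norms} gives $\|\Sigma^\star D\Sigma^\star\|_2\le4\bar m\lambda$. Consequently the remainder
\[
R=(\Theta^\star+D)^{-1}-\Sigma^\star+\Sigma^\star D\Sigma^\star=(I+\Sigma^\star D)^{-1}(\Sigma^\star D)(\Sigma^\star D\Sigma^\star)
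\]
satisfies $\|R\|_2\le2\cdot\frac{b}{16m\bar m}\cdot4\bar m\lambda=\frac{b\lambda}{2m}$.

Consider the continuous map
\[
F(e)=e+\lambda^{-1}\B\big((\A\tilde\theta)^{-1}-\Sigma_n\big)-\tilde z,\qquad e\in\mathbb B.
\]
Substituting $(\A\tilde\theta)^{-1}-\Sigma_n=R-E-\Sigma^\star D\Sigma^\star$ and \eqref{eq:firstorder}, we find
\[
F(e)=\lambda^{-1}\B R-\lambda^{-1}\B E+\lambda^{-1}tJw-w.
\]
Each of the four terms has $\Psi$-norm at most $b$. So $F$ maps the compact convex set $\mathbb B$ into itself, and by Brouwer's theorem it has a fixed point. For this $e$, the left side of \eqref{eq:kkt} at $\tilde\theta$ equals $\tilde z\in\D(\tilde\theta)$. Hence $\tilde\theta$ minimizes \eqref{eq:relaxed}.

\medskip\noindent\emph{Uniqueness.} Suppose $\bar\theta\ne\tilde\theta$ is another minimizer, and let $x=(\bar\theta-\tilde\theta)/\Psi(\bar\theta-\tilde\theta)$. Strict convexity of $-\ell$ gives $\A\bar\theta=\A\tilde\theta$. Thus $Jx=0$, and $\tilde z\in\D(\bar\theta)$ by \eqref{eq:kkt}. By \eqref{eq:uz}, the entries of $\tilde z_1=z_1$ off the support of $S_Y^\star$ have magnitude less than $\delta$, so $\bar\theta_1\in\Omega(S_Y^\star)$. Together with part 2 of Lemma~\ref{lem:threshold}, this gives $\Pj^\perp x\in\W$. Since $\Pj J\Pj x=-\Pj J\Pj^\perp x$, Lemma~\ref{lem:fisher}, \eqref{eq:norms} and \eqref{eq:small} yield
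\[
1\le\Psi(\Pj x)+\Psi(\Pj^\perp x)\le\frac2\alpha\cdot2\cdot\frac{4b}{C_1}+b\le2b,
\]
a contradiction.

\medskip Thus $\tilde\theta$ is the unique minimizer of \eqref{eq:relaxed}. By \eqref{eq:candidate} it is structurally correct, so it is also the unique solution of \eqref{eq:estimator}, and $\Phi_{\delta,\gamma}(\tilde\theta-\theta^\star)\le t=C_1\lambda_n/10$.
\end{proof}

\end{document}
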